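# How Many Gradients Does Sharpness-Aware Teleportation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware teleportation moves a parameter along its symmetry orbit to the point with the shortest gradient, in the hope of reaching a flat point. We determine how far this idea can go at a local minimizer, with sharpness measured by the top Hessian eigenvalue. For matrix factorization of even rank $p$, we construct a random loss whose orbit contains a point that is flatter by any prescribed factor. Yet no adaptive algorithm with fewer than $p/4$ gradient or Hessian–vector queries lowers the expected sharpness at all.

We then consider linear groups on a Euclidean parameter space that act in blocks of size at most $p$ and are closed under transposes and real powers of positive definite elements. For these groups we find the exact worst-case ratio between the least sharpness on an orbit and the value seen by teleporting $k$ gradients jointly. The ratio is infinite for $k<p$, and it is an explicit dimension-free Wishart constant for $k\ge p$. When the least sharpness is positive, a damped form of teleportation finds a nearly flattest point with $p$ queries up to logarithmic factors, which matches the lower bound.

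## 1. Introduction

Overparameterized models have many minimizers that fit the training data equally well, and flat ones are often preferred as a protection against overfitting. Sharpness-aware minimization (SAM) [10] pursues them by penalizing the largest loss in a small ball around the parameter.

Symmetry offers a second route to flatness. Rescaling a ReLU unit, or changing basis between two linear factors, preserves the predictor but changes its sharpness [8]. Teleportation [20, 21] uses such moves during training. Truong et al. [18] combine the two ideas in Riemannian Sharpness-Aware Teleportation (RSAT). Their generalization bound involves the *group-invariant sharpness*, which is the least sharpness on the orbit. Their algorithm approaches this quantity by minimizing the norm of one gradient over the orbit, and they assess the result through the top Hessian eigenvalue.

In this work, we ask how many gradients any rule needs in order to find a flat point of the orbit, and how well teleported gradient norms measure the sharpness that is available there. Both answers are governed by the size $p$ of the blocks in which the group acts. This size is $1$ for ReLU rescalings, and it is the inner dimension for a matrix factorization or an attention head.

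All results concern second-order sharpness at a local minimizer, and they count queries to the loss rather than arithmetic operations. Our contributions are:

- **A lower bound for every teleportation rule.** On a random factorization problem of even rank $p$, fewer than $p/4$ queries give no reduction in expected sharpness (Theorem 1). An $\Omega(p)$ bound also holds for $SO(p)$ acting on a Stiefel manifold with an anisotropic metric (Proposition 1).
- **The exact accuracy of the gradient-norm criterion.** For the linear groups of Definition 1, teleporting $k\ge p$ gradients measures the least sharpness up to an explicit factor $C_{p,k}$. Our examples show that this factor is optimal and that no finite factor exists for $k<p$ (Theorem 2). This extends a theorem of Yuan and Parrilo [19], which corresponds to $p=k=1$, to noncommutative groups.
- **A matching algorithm.** For the same groups, and when the least sharpness is positive, damped teleportation approaches the factor $C_{p,k}$. It finds a nearly flattest point with $\widetilde O(p)$ queries (Theorem 3 and Corollary 1).

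## 2. Preliminaries

### 2.1. Notations and formulation

Except in the Stiefel examples, the parameter space $\mathcal M$ is an open subset of $\mathbb R^d$, $d\ge2$, with the Euclidean metric. A group $G\subset GL(d)$ preserves $\mathcal M$, and the loss $L\in C^2(\mathcal M)$ satisfies $L(g\theta)=L(\theta)$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Differentiating the invariance gives

$$
\nabla L(g\theta)=g^{-\top}\nabla L(\theta),\qquad \nabla^2L(g\theta)=g^{-\top}\nabla^2L(\theta)\,g^{-1}. \tag{1}
$$

Let $\theta$ be a local minimizer with Hessian $H\ne0$, and put $\lambda(\theta)=\|H\|$. For each fixed $g$,

$$
\max_{\|\epsilon\|\le\rho}L(g\theta+\epsilon)-L(\theta)=\tfrac12\rho^2\lambda(g\theta)+o(\rho^2).
$$

The group-invariant sharpness of [18] minimizes the left side over $g$. We study its second-order form

$$
\Lambda=\inf_{g\in G}\lambda(g\theta).
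$$

A *teleportation algorithm* knows $\mathcal M$, $G$ and a minimizer $\theta_0$, and returns a point of the orbit $G\theta_0$. It may be randomized and adaptive. A *query* returns either the value and gradient of $L$ at any point of $\mathcal M$, or a Hessian–vector product at a point of the orbit.

### 2.2. Group actions and block size

**Definition 1.** A group $G\subset GL(d)$ is *$p$-admissible* if

1. $g^\top\in G$ and $(g^\top g)^t\in G$ for all $g\in G$ and $t\in\mathbb R$;
2. in some orthonormal basis, all elements of $G$ are block diagonal with common blocks of size at most $p$.

The positive rescalings of the hidden units of any feedforward ReLU network form a $1$-admissible group. The action of $GL(p)$ on a factorization $UV^\top$ of inner dimension $p$ is $p$-admissible, with one block for each row of $U$ and of $V$. Products of such actions, as in multi-head attention, are again $p$-admissible.

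### 2.3. Definitions of specific manifolds

**Full-rank factorizations.** Let $\mathcal F_p$ consist of the pairs of full-rank $(p+1)\times p$ matrices

$$
U=\begin{pmatrix}U_1\\u^\top\end{pmatrix},\qquad V=\begin{pmatrix}V_1\\v^\top\end{pmatrix}.
$$

The group $GL(p)$ acts freely and properly by $g\cdot(U,V)=(Ug^{-1},Vg^\top)$. The vectors $x=V_1u$ and $y=U_1v$ are the off-diagonal blocks of $UV^\top$, so they are invariant. The base point $\theta_0$ has $U_1=V_1=I$ and $u=v=0$.

**Stiefel manifold.** Let $\mathrm{St}_D$ consist of the matrices $U$ as above with $U^\top U=I$. We give it the metric $\|\dot U\|^2=\operatorname{tr}(\dot UD\dot U^\top)$ for a fixed $D\succ0$. The group $SO(p)$ acts by $U\mapsto UK$, as in [18]. Here we put $x=U_1u$, which is a block of $UU^\top$, and we take the base point $U_1=I$, $u=0$. Gradients and Hessians are Riemannian. An isometric action leaves sharpness constant on every orbit, so the case of interest is a non-scalar $D$.

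## 3. Motivation

**What one teleportation step knows.** By (1), the gradient at one point determines the gradient on its whole orbit. The inner optimization of RSAT therefore uses the information of a single query, however many steps it takes. A better rule could collect more gradients, and we want to know how many it must collect.

**What the gradient norm measures.** Displace a minimizer by a small vector $e$. To leading order, the gradient is $He$ and twice the excess loss is $e^\top He$. Teleportation replaces the gradient by $hHe$, where $h=g^{-\top}$. For an admissible group, $h$ ranges over $G$.

More generally, we may teleport $k$ gradients with one common group element. Placing the displacements in the columns of $\Delta\in\mathbb R^{d\times k}$, we define

$$
\Lambda_k=\sup_{H\Delta\ne0}\ \inf_{h\in G}\ \frac{\|hH\Delta\|_F^2}{\operatorname{tr}(\Delta^\top H\Delta)}. \tag{2}
$$

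Thus $\Lambda_1$ is the squared teleportation objective of RSAT, normalized by the excess loss, in the worst direction of approach. By (1), $\Lambda_k$ is constant on the orbit. If $H=AA^\top$ with $A\in\mathbb R^{d\times n}$, the substitution $R=A^\top\Delta$ gives

$$
\Lambda_k=\sup_{\|R\|_F=1}\ \inf_{h\in G}\|hAR\|_F^2,\qquad
\Lambda=\inf_{h\in G}\ \sup_{\|R\|_F=1}\|hAR\|_F^2, \tag{3}
$$

where $R\in\mathbb R^{n\times k}$. In particular $\Lambda_k\le\Lambda$. The two quantities differ in whether the group element is chosen before or after the gradients are seen.

## 4. Methodology

We begin with the lower bound. Its proof is in Appendix B.1.

**Theorem 1.** *Let $p$ be even and $\delta\in(0,1)$. There is a random invariant least-squares loss on $\mathcal F_p$, minimized at $\theta_0$, that always satisfies $\lambda(\theta_0)=1$ and $\Lambda=\delta$ and has the following property. If an algorithm makes $\nu<p/4$ queries and returns $\hat\theta$, then*

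$$
\mathbb E\,\lambda(\hat\theta)\ge1,\qquad
\Pr[\lambda(\hat\theta)\le1-\varepsilon]\le\frac{2}{\varepsilon^2(p-4\nu+2)}\quad(0<\varepsilon<1).
$$

*Moreover, for every $\rho>0$, the largest loss within distance $\rho$ of $\hat\theta$ is at least $\frac12\rho^2\lambda(\hat\theta)$.*

On this instance, the sharpness term in the bound of [18] is at most $(\delta+o(1))\rho^2/2$ as $\rho\to0$. A group element found with fewer than $p/4$ queries leaves a term of at least $\rho^2/2$ in expectation. A similar obstruction holds for the rotation group, as we prove in Appendix B.2.

**Proposition 1.** *Let $p$ be even and $\kappa\ge1$. Let $D$ be diagonal, with half of its entries equal to $1$ and half equal to $\kappa$. There is a random invariant loss on $\mathrm{St}_D$, minimized at the base point and with $\Lambda=1/\kappa$, such that every algorithm with at most $p/8$ queries satisfies*

$$
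\mathbb E\,\lambda(\hat\theta)\ge\tfrac13,\qquad \Pr[\lambda(\hat\theta)\le\tfrac16]\le 11/p .
$$

We next determine the accuracy of the criterion (2). Let $W_{p,k}=ZZ^\top$, where $Z$ is a $p\times k$ standard Gaussian matrix. For $k\ge p$, define

$$
C_{p,k}=\exp\Big(-\frac1p\,\mathbb E\log\det\frac{W_{p,k}}k\Big)
=\frac k2\exp\Big(-\frac1p\sum_{i=0}^{p-1}\psi\big(\tfrac{k-i}2\big)\Big), \tag{4}
$$

where $\psi$ is the digamma function.

**Theorem 2.**

1. *If $k\ge p$, then for every $p$-admissible group, every invariant loss and every local minimizer with nonzero Hessian,*
$$\Lambda_k\le\Lambda\le C_{p,k}\,\Lambda_k .$$
2. *For every $k\ge p$, the constant $C_{p,k}$ is the smallest possible, even for least-squares losses and free, proper actions. For $p=1$, it is already the smallest possible for ReLU networks with skip connections and their rescaling groups.*
3. *If $k<p$, there is a $p$-admissible example with $\Lambda_k=0<\Lambda$.*

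Part 1 is proved in Appendix B.4, and the examples are in Appendix B.5. With $\gamma$ denoting Euler's constant,

$$
C_{1,1}=2e^\gamma\approx3.56,\qquad C_{1,2}=e^\gamma\approx1.78,\qquad \lim_{p\to\infty}C_{p,p}=e .
$$

For fixed $p$ and large $k$, we have $\log C_{p,k}\sim(p+1)/(2k)$. So $p-1$ gradients can miss the sharpness entirely, whereas $p$ gradients measure it within an absolute constant.

Our proof of part 1 constructs the flat point. It keeps the gradient-norm subproblem of RSAT and makes two changes. The gradients are filtered toward sharp directions, and the parameter moves only a fraction of the way to the solution of the subproblem.

> **Algorithm 1: Damped teleportation**
>
> **Input:** a minimizer $\theta_0$, an integer $k\ge p$, an even integer $q\ge2$, $s\in(0,1)$, $\varepsilon>0$, and a number of rounds $T$.
>
> For $t=0,\dots,T-1$, with $H_t=\nabla^2L(\theta_t)$:
>
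> 1. *Filter.* Draw a standard Gaussian $Z\in\mathbb R^{d\times k}$ and compute $\Xi=H_t^{q/2}Z$.
> 2. *Minimize the gradient norm.* Find $h\in G$ with $\|h\Xi\|_F^2\le e^{\varepsilon}\inf_{h'\in G}\|h'\Xi\|_F^2$.
> 3. *Teleport part of the way.* Set $\theta_{t+1}=(h^\top h)^{-s/(2q)}\,\theta_t$.

A round costs $kq/2$ Hessian–vector products. Step 2 makes no queries, and for ReLU rescalings it is convex in the logarithms of the scales. To state the guarantee, put

$$
a=\frac s{1-s},\qquad \mu=\max_{1\le b\le p}\frac1b\,\mathbb E\operatorname{tr}W_{b,k}^{-a},\qquad C^{(s)}_{p,k}=k\mu^{1/a}. \tag{5}
$$

**Theorem 3.** *Let $G$ be $p$-admissible, and suppose that $k\ge p$, $\Lambda>0$ and $C^{(s)}_{p,k}<\infty$. Then Algorithm 1 is almost surely well defined, and*

$$
\mathbb E\log\lambda(\theta_T)\le\log\big(C^{(s)}_{p,k}\Lambda_k\big)+\varepsilon+\frac{\log d}q+e^{-sT/q}\log\frac{\lambda(\theta_0)}\Lambda .
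$$

*The constant $C^{(s)}_{p,k}$ is finite for $s<1/3$ and tends to $C_{p,k}$ as $s\to0$. If $k\ge p+2$, then $C^{(1/2)}_{p,k}=k/(k-p-1)$.*

For a ReLU network, one filtered gradient per round therefore suffices to bring the geometric mean of $\lambda(\theta_T)/\Lambda$ below any number greater than $2e^\gamma$. More gradients remove the constant.

**Corollary 1.** *Let $G$ be $p$-admissible and $\Lambda>0$, and suppose that a bound $\Gamma\ge\max\{e,\lambda(\theta_0)/\Lambda\}$ is known. For $\eta\in(0,1]$, Algorithm 1 with suitable parameters returns a point of sharpness at most $(1+\eta)\Lambda$, with probability at least $9/10$, using*

$$
O\big(\eta^{-3}\,p\,\log^2 d\,\log(2\eta^{-1}\log\Gamma)\big)
$$

*queries.*

Both statements are proved in Appendix B.4. Taking $\delta=1/4$ in Theorem 1 shows that the factor $p$ is necessary, already for $\eta=1$ and $\Gamma=4$.

**Comparison to RSAT [18].** For $k=1$, step 2 is the teleportation subproblem of RSAT, applied to a filtered gradient. Taking that step in full corresponds, up to an orthogonal symmetry, to the exponent $-1/2$ in step 3. Algorithm 1 takes the fraction $s/q$ of it.

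## 5. Ablation Studies

The following examples show what fails when an ingredient is removed. On $\mathcal F_p$ we write $P=g^\top g$. A gradient with components $(\xi_u,\xi_v)$ in the coordinates $(u,v)$ then has squared norm $\xi_u^\top P\xi_u+\xi_v^\top P^{-1}\xi_v$ after teleportation.

**One gradient at rank two.** On $\mathcal F_2$, take $L=\frac12\|x+\Omega y\|^2$, where $\Omega$ is the rotation by a right angle. To leading order, every gradient near $\theta_0$ has the form $(r,\Omega^\top r)$. Its two components are orthogonal. Choosing $P$ small on $r$ and large on $\Omega^\top r$ gives $\Lambda_1=0$. On the other hand,

$$
\lambda(g\theta_0)=\|P+\Omega P^{-1}\Omega^\top\|\ge\tfrac12\operatorname{tr}(P+P^{-1})\ge2=\lambda(\theta_0).
$$

Each such gradient can be made arbitrarily short, although no point of the orbit is flatter than $\theta_0$.

**No damping.** On a product of $N$ copies of $\mathcal F_1$, take $L=\frac12\sum_j(x_j^2+y_j^2)$. The sharpness is $\max_j\max(P_j,P_j^{-1})$, so $\lambda(\theta_0)=\Lambda=1$. For a standard Gaussian gradient $(z_j,z_j')_j$, the full step chooses $P_j=|z_j'/z_j|$. For $t\ge1$,

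$$
\Pr[\max(P_j,P_j^{-1})>t]=\tfrac4\pi\arctan(1/t)\ge1/t .
$$

Hence the new sharpness exceeds $t$ with probability at least $1-e^{-N/t}$. One full step typically increases the sharpness by a factor of order $d=4N$.

**No admissibility.** On $\mathrm{St}_D$ with $p\ge2$, take $D=\operatorname{diag}(1,\kappa,\dots,\kappa)$, $\kappa\ge1$, and $L=\frac12\|x\|^2$. Teleporting by $K$ gives a gradient $\xi$ the squared norm $\xi^\top KD^{-1}K^\top\xi$, and the sharpness equals $\|D^{-1}\|=1$ on the whole orbit. Averaging over $K$ shows that the analogue of $\Lambda_k$ is at most $1/p+1/\kappa$ for every $k$. Thus Theorem 2 does not extend to arbitrary metrics.

**No logarithm.** Some growth with $d$ is needed even for $p=1$. Simchowitz et al. [17] prove that testing whether a symmetric $n\times n$ matrix has $\|B\|\le2+o(1)$ or $\|B\|\ge\tau\ge4$, with error probability $1/10$, takes $\Omega(\log n/\log\tau)$ adaptive products.

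Extend $\mathcal F_1$ by letting $u$, and hence $x$, lie in $\mathbb R^n$, and take $L=\frac12x^\top(I+B^2)x+\frac12y^2$. A query costs two products with $B$. The sharpness is $\max(P\Lambda^2,1/P)$, where $\Lambda=\sqrt{1+\|B\|^2}$. If it is at most $\alpha\Lambda$, then $\Lambda/\alpha\le1/P\le\alpha\Lambda$, which solves the test for $\tau=4\alpha^2$. Reaching the factor $\alpha$ with probability $9/10$ therefore takes $\Omega(\log d/\log(2\alpha))$ queries.

## 6. Conclusion

For admissible linear symmetries, the block size $p$ determines the query cost of finding a nearly flattest point on the orbit of a minimizer, up to logarithmic factors. It is also exactly the number of gradients at which the criterion of RSAT becomes accurate within a finite worst-case factor, and we have computed that factor. The optimal logarithmic factors remain open, as does the behavior of damped teleportation away from minimizers. We make no claim about test error.

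## References

[1] N. Anari, L. Gurvits, S. Oveis Gharan, A. Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. FOCS, 2017.

[2] A. Bandeira, C. Kennedy, A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Math. Program.*, 2016.

[3] A. Barvinok. Convexity of the image of a quadratic map via the relative entropy distance. *Beitr. Algebra Geom.*, 2014.

[4] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[5] P. Bürgisser, C. Franks, A. Garg, R. Oliveira, M. Walter, A. Wigderson. Towards a theory of non-commutative optimization. FOCS, 2019.

[6] M. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015.

[7] L. Ding, D. Drusvyatskiy, M. Fazel, Z. Harchaoui. Flat minima generalize for low-rank matrix recovery. arXiv:2203.03756.

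[8] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.

[9] M. L. Doğan, A. Ergür, E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618.

[10] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[11] H. Ibayashi, T. Hamaguchi, M. Imaizumi. Minimum sharpness: scale-invariant parameter-robustness of neural networks. Preprint, 2021.

[12] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian. Structured semidefinite programming for recovering structured preconditioners. NeurIPS, 2023.

[13] C. Josz. On the geometry of flat minima. arXiv:2509.11386.

[14] E. Lieb, W. Thirring. Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities. In *Studies in Mathematical Physics*, 1976.

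[15] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. *Ann. Statist.*, 2009.

[17] M. Simchowitz, A. El Alaoui, B. Recht. On the gap between strict-saddles and true convexity: an $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv:1704.04548.

[18] T. Truong, H.-P. Nguyen, H. Luo, T. Pham, M. Harandi, D. Phung, T. Le. Sharpness-aware teleportation on Riemannian manifolds. arXiv:2309.17215.

[19] C. Yuan, P. Parrilo. Semidefinite relaxations of products of nonnegative forms on the sphere. arXiv:2102.13220.

[20] B. Zhao, N. Dehmamy, R. Walters, R. Yu. Symmetry teleportation for accelerated optimization. NeurIPS, 2022.

[21] B. Zhao, R. Gower, R. Walters, R. Yu. Improving convergence and generalization using parameter symmetries. ICLR, 2024.

## Appendix A. Related Works

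**Flatness along orbits.** Dinh et al. [8] showed that sharpness varies along orbits. Ibayashi et al. [11] minimize the Hessian trace over rescalings, and Zhao et al. [21] study teleportation toward prescribed sharpness and curvature. The flattest minimizers of factorized models are analyzed in [7, 13]. To our knowledge, the query complexity of minimizing the top eigenvalue over an orbit had not been determined.

**Products of quadratic forms.** The closest result to Theorem 2 is due to Yuan and Parrilo [19], who build on [1, 3]. They prove that the semidefinite relaxation for the geometric mean of nonnegative quadratic forms has worst-case gap exactly $2e^\gamma$. In our language, this is the case $k=1$ for scalar rescalings with product one. The constant $C_{1,1}$ and the use of isotropic instances should be credited to them. The new parts of Theorem 2 are the treatment of all admissible groups, including noncommutative ones, the threshold $k=p$, the constants $C_{p,k}$, and the realization by ReLU networks. Gaussian matrices give sharp constants in a similar way for the little Grothendieck problem over orthogonal groups [2].

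**Optimization over orbits.** Step 2 of Algorithm 1 is the norm minimization problem of [5]. Doğan et al. [9] prove geodesic convexity for spectral preconditioning objectives. Their algorithms treat the Frobenius version, which can differ by a dimension factor. Structured preconditioners are computed from matrix–vector products in [12]. Our iteration reduces operator-norm minimization over an admissible group to logarithmically many Frobenius problems on $O(p)$ vectors, for fixed accuracy. Its contraction resembles that of the Lewis weight iteration [6].

**Query lower bounds.** Conditioning a rotation-invariant matrix on past products is a standard technique [4, 17], which we use in Lemma 1. The eigenvalue bound of [17] yields $\Omega(\log d)$ for teleportation, as shown in Section 5. Theorem 1 gives $\Omega(\sqrt d)$, since $d=2p(p+1)$ there, and it excludes any improvement in expectation.

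## Appendix B. Proofs of Theorems and Propositions

### B.1. Proof of Theorem 1

For a subspace $\mathcal N$, let $I_{\mathcal N}$ be the orthogonal projection onto it. If $\mathcal N$ is invariant under an orthogonal projection $\Pi$, write $\Pi_{\mathcal N}=\Pi I_{\mathcal N}$.

**Lemma 1.** *Let $\Pi$ be a uniformly random orthogonal projection of rank $p/2$ in $\mathbb R^p$. Suppose that a deterministic algorithm makes $j<p/2$ adaptive products with $\Pi$. Its transcript can be enlarged so that it determines an invariant subspace $\mathcal N$ of dimension $p-2j$ and the restriction of $\Pi$ to $\mathcal N^\perp$. Given this transcript, $\Pi_{\mathcal N}$ is a uniformly random projection of half rank in $\mathcal N$.*

*Proof.* We use induction, starting from $\mathcal N=\mathbb R^p$. Let $w$ be the normalized component of the next query in $\mathcal N$, or any unit vector of $\mathcal N$ if that component vanishes. Revealing $\Pi w$ answers the query. Almost surely,

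$$
\Pi w=\beta w+\sqrt{\beta(1-\beta)}\,e,
$$

where $0<\beta<1$ and $e\in\mathcal N$ is a unit vector orthogonal to $w$. The plane spanned by $w$ and $e$ is invariant, and $\Pi$ has rank one on it. We take its orthogonal complement in $\mathcal N$ as the new subspace.

To identify the conditional law, let $O$ be an independent uniform orthogonal map of $\mathcal N$ that fixes $w$. Then $O\Pi_{\mathcal N}O^\top$ has the same law as $\Pi_{\mathcal N}$, and its answer is determined by $(\beta,Oe)$. Given $\Pi$ and $Oe$, the map $O$ is a uniform isometry from $\mathcal N\cap\{w,e\}^\perp$ onto $\mathcal N\cap\{w,Oe\}^\perp$. The restriction of $O\Pi_{\mathcal N}O^\top$ to the latter space is therefore uniform. ∎

**Lemma 2.** *Let $\Pi_{\mathcal N}$ be a uniform projection of half rank in an $m$-dimensional space $\mathcal N$. For fixed $P,P'\succeq0$, put*

$$
X=\operatorname{tr}(P\Pi_{\mathcal N})+\operatorname{tr}\big(P'(I_{\mathcal N}-\Pi_{\mathcal N})\big).
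$$

*Then $\mathbb EX=\frac12\operatorname{tr}((P+P')I_{\mathcal N})$ and $\operatorname{Var}X\le\frac2{m+2}(\mathbb EX)^2$.*

*Proof.* Diagonalize the compressions of $P$ and $P'$ to $\mathcal N$. This writes $X$ as a nonnegative combination of $\mathrm{Beta}(m/4,m/4)$ variables. Each has mean $1/2$ and variance $1/(2m+4)$. The variance bound follows from the triangle inequality in $L^2$. ∎

*The instance.* Let $\Pi$ be as in Lemma 1, and set

$$
M=\Pi+\delta^2(I-\Pi),\qquad M'=\delta^2\Pi+(I-\Pi)=\delta^2M^{-1},
$$

$$
L=\tfrac12x^\top Mx+\tfrac12y^\top M'y .
$$

At $g\theta_0$, the Hessian has the blocks $gMg^\top$ in $u$ and $g^{-\top}M'g^{-1}$ in $v$, and it vanishes elsewhere. With $P=g^\top g$ and $S=M^{1/2}PM^{1/2}$, this gives

$$
\lambda(g\theta_0)=\max\{\|S\|,\ \delta^2\|S^{-1}\|\}.
$$

Hence $\lambda(\theta_0)=1$. Also $\Lambda=\delta$, attained at $S=\delta I$. The loss is exactly quadratic under perturbations of $(u,v)$ alone, which proves the claim about finite $\rho$.

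*The bound.* Condition on the algorithm's random seed. The value and gradient at any point are determined by $\Pi x$ and $\Pi y$. A Hessian–vector product on the orbit is also determined by two products with $\Pi$. Lemma 1 therefore applies with $j=2\nu$, and $m=\dim\mathcal N=p-4\nu\ge2$.

Condition on the enlarged transcript, which fixes the output $g$. Since $M\succeq\Pi_{\mathcal N}$ and $\Pi_{\mathcal N}$ has rank $m/2$,

$$
\|gMg^\top\|\ge\tfrac2m\operatorname{tr}(P\Pi_{\mathcal N}).
$$

In the same way, $\|g^{-\top}M'g^{-1}\|\ge\frac2m\operatorname{tr}(P^{-1}(I_{\mathcal N}-\Pi_{\mathcal N}))$. Averaging the two bounds gives $\lambda(g\theta_0)\ge X/m$, with $X$ as in Lemma 2 for $P'=P^{-1}$.

Since $P+P^{-1}\succeq2I$, we have $\mathbb EX\ge m$. This proves the bound on the expectation, and Chebyshev's inequality gives the bound on the probability. ∎

### B.2. Proof of Proposition 1

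Take $L=\frac12x^\top Mx$ with $M=\Pi+\kappa^{-1}(I-\Pi)$. At the orbit point $U_1=K$, $u=0$, the Hessian form is $\dot u^\top K^\top MK\dot u$. A tangent vector has squared length at least $\dot u^\top D\dot u$, with equality when only $u$ moves. Therefore

$$
\lambda=\|M^{1/2}PM^{1/2}\|,\qquad P=KD^{-1}K^\top .
$$

Since $P\succeq\kappa^{-1}I$, we have $\lambda\ge1/\kappa$. Equality holds for $P=\kappa^{-1}\Pi+(I-\Pi)$, which is realized by some $K\in SO(p)$.

Each query now costs one product with $\Pi$, so Lemma 1 leaves a subspace of dimension $m\ge3p/4$. The eigenspace of $P$ for the eigenvalue $1$ meets $\mathcal N$ in dimension at least $m-p/2$. Hence $\operatorname{tr}(PI_{\mathcal N})\ge m-p/2$.

As before, $\lambda\ge\frac2m\operatorname{tr}(P\Pi_{\mathcal N})$. By Lemma 2 with $P'=0$, the right side has conditional mean at least $1-p/(2m)\ge1/3$. It is at most half of its mean with probability at most $8/(m+2)\le11/p$. ∎

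### B.3. A Wishart inequality

We use the following standard facts [15] about $W=W_{b,k}$ with $b\le k$:

- $\det W$ is distributed as a product of independent variables $\chi^2_k,\dots,\chi^2_{k-b+1}$.
- $1/(W^{-1})_{ii}$ has law $\chi^2_{k-b+1}$.
- $\mathbb EW^{-1}=I/(k-b-1)$ if $k\ge b+2$.

Together with $\mathbb E\log\chi_j^2=\log2+\psi(j/2)$, the first fact gives the second formula in (4). It also shows that $C_{b,k}$ increases with $b$, and that $C_{p,n}\to1$ as $n\to\infty$.

The next lemma is the main step. It passes to scalars through the overlaps of two eigenbases, a device familiar from quantum hypothesis testing [16].

**Lemma 3.** *Fix a partition of the $d$ coordinates into blocks of size at most $p\le k$. Let $\Sigma\succeq0$ and $\Xi=\Sigma^{1/2}Z$, where $Z\in\mathbb R^{d\times k}$ is standard Gaussian. Let $s,a,\mu$ be as in (5). There is an almost surely finite random variable $Y\ge0$ with $\mathbb EY\le\mu\operatorname{tr}\Sigma$ such that, almost surely, every block-diagonal $Q\succ0$ satisfies*

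$$
\operatorname{tr}(Q^s\Sigma)\le\big(\operatorname{tr}\Xi^\top Q\Xi\big)^s\,Y^{1-s}.
$$

*Proof.* Let $\Sigma_j$ and $Q_j$ be the diagonal blocks, of size $b_j$. By polar decomposition, the rows of $\Sigma^{1/2}$ in block $j$ form a matrix $\Sigma_j^{1/2}O_j$, where $O_j$ has orthonormal rows. The corresponding rows $\Xi_j$ of $\Xi$ satisfy

$$
\Xi_j\Xi_j^\top=\Sigma_j^{1/2}W_j\Sigma_j^{1/2},\qquad W_j=O_jZZ^\top O_j^\top .
$$

Each $W_j$ has the law of $W_{b_j,k}$ and is almost surely invertible. We do not need independence between blocks. Put

$$
Y=\sum_j\operatorname{tr}(\Sigma_jW_j^{-a}).
$$

By orthogonal invariance, $\mathbb E\,z^\top W_j^{-a}z=b_j^{-1}\mathbb E\operatorname{tr}W_j^{-a}\le\mu$ for every unit vector $z$. Hence $\mathbb EY\le\mu\operatorname{tr}\Sigma$.

Let $(\sigma_{j\alpha},e_{j\alpha})$ and $(\omega_{j\beta},f_{j\beta})$ be orthonormal eigensystems of $Q_j$ and $W_j$. Define the weights $\pi_{j\alpha\beta}=(e_{j\alpha}^\top\Sigma_j^{1/2}f_{j\beta})^2$. Summing over all three indices gives

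$$
\sum\pi\,\sigma^s=\operatorname{tr}(Q^s\Sigma),\qquad
\sum\pi\,\sigma\omega=\operatorname{tr}\Xi^\top Q\Xi,\qquad
\sum\pi\,\omega^{-a}=Y .
$$

Since $\sigma^s=(\sigma\omega)^s(\omega^{-a})^{1-s}$, the claim is Hölder's inequality. ∎

### B.4. Proofs of Theorem 3, Theorem 2(1) and Corollary 1

*The constants.* For $a\le1$, Jensen's inequality gives $(W^{-a})_{ii}\le((W^{-1})_{ii})^a$. The right side is integrable when $a<1/2$, that is, when $s<1/3$.

Let $\omega$ be a uniformly chosen eigenvalue of $W_{b,k}$. It has all positive moments and small negative moments, so $a^{-1}\log\mathbb E\omega^{-a}\to-\mathbb E\log\omega$ as $a\to0$. Thus $C^{(s)}_{p,k}\to\max_{b\le p}C_{b,k}=C_{p,k}$. For $s=1/2$ we have $a=1$, and the formula for $\mathbb EW^{-1}$ gives $C^{(1/2)}_{p,k}=k/(k-p-1)$.

*One round.* Define the potential

$$
\phi_t=\tfrac1q\log\operatorname{tr}H_t^q,\qquad\text{so that}\qquad
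\log\Lambda\le\log\lambda(\theta_t)\le\phi_t\le\log\lambda(\theta_t)+\tfrac{\log d}q .
$$

The Lieb–Thirring inequality [14] states that $\operatorname{tr}(BHB)^q\le\operatorname{tr}(B^qH^qB^q)$ for $B,H\succeq0$ and $q\ge1$.

Condition on $\theta_t$. For any $h\in G$, put $Q=h^\top h$ and $B=Q^{s/(2q)}$. By admissibility, $B\in G$ and $Q$ is block diagonal. By (1), $BH_tB$ is the Hessian at $B^{-1}\theta_t$. Lemma 3 with $\Sigma=H_t^q$ gives, for all $h$ simultaneously,

$$
\Lambda^q\le\operatorname{tr}(BH_tB)^q\le\operatorname{tr}(Q^sH_t^q)\le\|h\Xi\|_F^{2s}\,Y^{1-s}. \tag{6}
$$

Since $\Lambda>0$, the infimum in step 2 is almost surely positive. A suitable $h$ therefore exists, and it can be chosen measurably from a countable dense subset of $G$.

Now apply (2) at $\theta_t$ with $\Delta=H_t^{q/2-1}Z$, so that $H_t\Delta=\Xi$. This shows that $\Lambda_k>0$ and that the chosen $h$ satisfies

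$$
\|h\Xi\|_F^2\le e^\varepsilon\Lambda_k\operatorname{tr}(Z^\top H_t^{q-1}Z).
$$

The trace has expectation $k\operatorname{tr}H_t^{q-1}$, which is at most $k\,d^{1/q}e^{(q-1)\phi_t}$ by Hölder's inequality. Also $\mathbb EY\le\mu e^{q\phi_t}$. Taking logarithms in (6) and applying Jensen's inequality, we obtain

$$
\begin{aligned}
q\,\mathbb E[\phi_{t+1}\mid\theta_t]
&\le s\Big(\varepsilon+\log(k\Lambda_k)+\tfrac{\log d}q+(q-1)\phi_t\Big)+(1-s)(\log\mu+q\phi_t)\\
&=(q-s)\phi_t+s\phi^*,
\end{aligned}
$$

where $\phi^*=\log(C^{(s)}_{p,k}\Lambda_k)+\varepsilon+\frac{\log d}q$. By induction,

$$
\mathbb E\phi_T-\phi^*\le(1-s/q)^T(\phi_0-\phi^*). \tag{7}
$$

*Theorem 2(1).* The case $\Lambda=0$ is trivial. Otherwise, let $T\to\infty$ in (7) to get $\log\Lambda\le\phi^*$. Letting $\varepsilon\to0$ and $q\to\infty$ gives

$$
\Lambda\le C^{(s)}_{p,k}\Lambda_k. \tag{8}
$$

Now let $s\to0$.

*Theorem 3.* By (8), $\phi_0-\phi^*\le\log(\lambda(\theta_0)/\Lambda)$, and the right side is nonnegative. Substitute this in (7) and use $\log\lambda(\theta_T)\le\phi_T$.

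*Corollary 1.* Choose $\varepsilon=\frac1{40}\log(1+\eta)$, $s=\frac12$, and

$$
k=\lceil(p+1)(1+1/\varepsilon)\rceil,\qquad q=2\lceil\varepsilon^{-1}\log d\rceil,\qquad T=\lceil2q\log(\varepsilon^{-1}\log\Gamma)\rceil .
$$

Then $C^{(1/2)}_{p,k}\le1+\varepsilon$. Since $\Lambda_k\le\Lambda$, Theorem 3 gives $\mathbb E\log(\lambda(\theta_T)/\Lambda)\le4\varepsilon$. This logarithm is nonnegative, so by Markov's inequality it exceeds $40\varepsilon$ with probability at most $1/10$. The number of queries is $kqT/2$. ∎

### B.5. Proof of Theorem 2(2) and 2(3)

*The construction.* Take parameters $(S_j,u_j)\in GL(p)\times\mathbb R^p$ for $j=1,\dots,N$. Let

$$
G=\Big\{(g_1,\dots,g_N)\in GL(p)^N:\ \prod_j|\det g_j|=1\Big\}
$$

act by $(S_j,u_j)\mapsto(S_jg_j^\top,\ g_j^{-\top}u_j)$. The action is free, proper and $p$-admissible. Given $A_j\in\mathbb R^{p\times n}$, consider the invariant loss

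$$
L=\tfrac12\Big\|\sum_jA_j^\top S_ju_j\Big\|^2
$$

at the minimizer $S_j=I$, $u_j=0$. Its Hessian is $AA^\top$, where $A$ stacks the $A_j$ in the $u$ coordinates and is zero elsewhere. For every matrix $R$ with $n$ rows,

$$
\inf_h\|hAR\|_F^2=\inf_g\sum_j\|g_jA_jR\|_F^2=Np\,\Phi(R),\qquad
\Phi(R)=\prod_j\det(A_jRR^\top A_j^\top)^{1/(Np)}. \tag{9}
$$

The lower bound in (9) is the arithmetic–geometric mean inequality. For the upper bound, take $g_j=c\,(A_jRR^\top A_j^\top+\tau I)^{-1/2}$, with $c$ fixed by the determinant constraint, and let $\tau\to0$.

By (3), and since $\Lambda\ge\Lambda_n$,

$$
\Lambda\ge Np\,\Phi(I_n/\sqrt n),\qquad \Lambda_k=Np\max_{R\in\mathbb R^{n\times k},\ \|R\|_F=1}\Phi(R).
$$

*The case $k<p$.* All determinants in the formula for $\Lambda_k$ vanish. Taking $N=1$, $n=p$ and $A_1=I$ gives $\Lambda_k=0$ and $\Lambda\ge1$.

*The case $k\ge p$.* Fix $n\ge k$ and let the $A_j$ be independent standard Gaussian matrices. By the law of large numbers, $\Phi(I_n/\sqrt n)\to1/C_{p,n}$ almost surely as $N\to\infty$.

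For $\tau>0$, the function $\log\det(A_1RR^\top A_1^\top+\tau I)$ is continuous on the compact sphere $\|R\|_F=1$. It lies between $p\log\tau$ and the integrable bound $p\log(\|A_1\|^2+\tau)$. The uniform law of large numbers therefore gives, almost surely,

$$
\limsup_{N\to\infty}\ \max_R\log\Phi(R)\le\max_R\ \frac1p\,\mathbb E\log\det(A_1RR^\top A_1^\top+\tau I).
$$

Let $\sigma_1,\dots,\sigma_k$ be the eigenvalues of $R^\top R$, which sum to one. Then $A_1RR^\top A_1^\top$ has the law of $\sum_i\sigma_iz_iz_i^\top$, with independent standard Gaussian $z_i\in\mathbb R^p$. The expectation is concave and symmetric in $\sigma$, so it is largest when every $\sigma_i=1/k$. As $\tau\downarrow0$, the bound tends to $-\log C_{p,k}$ by monotone convergence. Hence

$$
\frac\Lambda{\Lambda_k}\ge r_{N,n}:=\frac{\Phi(I_n/\sqrt n)}{\max_R\Phi(R)},\qquad
\liminf_{N\to\infty}r_{N,n}\ge\frac{C_{p,k}}{C_{p,n}}\quad\text{almost surely}. \tag{10}
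$$

Letting $n\to\infty$ shows that $C_{p,k}$ cannot be lowered.

*ReLU networks.* Let $p=1$, with the same row vectors $A_j$. Consider the network with inputs $(x_0,x_1)$, hidden units $z_1,\dots,z_N$ and output $f$ given by

$$
z_0=x_0,\qquad z_j=\mathrm{ReLU}(c_jz_{j-1}+w_jx_1),\qquad f=\sum_{j=1}^N a_jz_j\in\mathbb R^n .
$$

Rescaling unit $j$ by $t_j>0$, with $t_0=1$, maps $(c_j,w_j,a_j)$ to $(c_jt_j/t_{j-1},\ t_jw_j,\ a_j/t_j)$.

Use the single training input $(\tau,\tau^2)$ with $\tau>0$. Choose $c_j=0$ and $a_j=A_j^\top/\tau$ for all $j$, together with $w_j=1/\tau$ for $j<N$ and $w_N=1/\tau^2$. Then $z_j=\tau$ for $j<N$, and $z_N=1$. Let the label be the resulting output, and let $L$ be half the squared error. All units are strictly active, so $L$ is smooth near this minimizer, and its Hessian is $AA^\top$ with $A$ the transposed Jacobian of $f$. The derivatives are

$$
\partial_{c_j}f=A_j^\top,\qquad \partial_{a_N}f=I,\qquad \partial_{w_j}f=\tau A_j^\top,\qquad \partial_{a_j}f=\tau I\quad(j<N).
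$$

For $\|R\|_F=1$, it follows that

$$
\|hAR\|_F^2=\sum_{j=1}^N\Big(\frac{t_{j-1}}{t_j}\Big)^2\|A_jR\|^2+t_N^2+\tau^2\Psi(t,R),
$$

where $\Psi\ge0$ is continuous and does not depend on $\tau$. The $N+1$ coefficients $(t_{j-1}/t_j)^2$ and $t_N^2$ are arbitrary positive numbers with product one. So the infimum over $t$ decreases, as $\tau\downarrow0$, to $(N+1)\Phi(R)^{N/(N+1)}$.

Taking $R=I_n/\sqrt n$ bounds $\Lambda$ from below for every $\tau$. For $R\in\mathbb R^{n\times k}$, the infima are upper semicontinuous functions that decrease on a compact sphere, so their maxima converge to the maximum of the limit. Consequently,

$$
\liminf_{\tau\to0}\frac\Lambda{\Lambda_k}\ge r_{N,n}^{N/(N+1)}.
$$

By (10), these networks give ratios arbitrarily close to $C_{1,k}$. ∎
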